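# Optimal Offline Reinforcement Learning for Every Reward Class in Time-Homogeneous MDPs, and the Limits of Plug-in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much offline data is needed to solve all tasks in an arbitrary reward class $\mathcal F$ at once. The setting is a tabular time-homogeneous MDP with $S$ states and horizon $H$, observed through $n$ episodes with coverage $d_m$. Write $\bar n=nd_m$. For every class, the minimax error is
$$\tilde\Theta\Big(H\sqrt{\mathsf D_{\bar n\wedge S}(\mathcal F)/\bar n}\Big),$$
where $\mathsf D_k\asymp k\,\mathfrak R_k^2$ and $\mathfrak R_k$ is the Rademacher complexity of $\mathcal F$ on $k$ points. The task-agnostic factor $\log K$ and the reward-free factor $S$ are two values of $\mathsf D$.

We also determine, for every class and large $S$, the error of plain plug-in planning. It is governed by a second complexity measure and is generally not optimal. Plug-in planning needs $H$ times too many episodes for unit-norm linear rewards, and $H^{p-1}$ times too many for Lipschitz rewards in dimension $p\ge2$. Rounding the reward to a description of $\bar n$ nats before planning restores optimality.

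## 1 Introduction

Offline reinforcement learning (offline RL) computes policies from logged episodes. Since a log describes the dynamics, it can be reused for many reward functions. Yin and Wang (2021) studied the two extremes of such reuse in time-homogeneous MDPs. A list of $K$ rewards (*task-agnostic* learning) takes $\tilde O(H^2\log K/d_m\epsilon^2)$ episodes. The set of all rewards (*reward-free* learning) takes $\tilde O(H^2S/d_m\epsilon^2)$. Planning in the empirical MDP attains both rates, which led them to propose it as a unified solution.

Many reward families lie between these extremes, including mixtures of objectives, linear or kernel models, and smooth functions. The first bound says nothing about an infinite class, and the second ignores its structure. Discretizing the class does not repair this: for unit-norm linear rewards it gives $H^4/d_m\epsilon^4$. Yin and Wang close by asking for an analogue of VC dimension or Rademacher complexity for uniform convergence in offline RL. We take up that question for uniformity over tasks:

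*Which property of a reward class fixes the cost of solving all its tasks offline, and when does plug-in planning pay only that cost?*

The first answer is the ordinary Rademacher complexity of the rewards. The second involves a different quantity. If the fat-shattering dimension grows as $\gamma^{-p}$, plug-in planning is optimal at all horizons exactly when $p\le1$.

### 1.1 Related works

**Model-based approaches with minimaxity.** Plug-in planning is optimal for one reward in discounted MDPs (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2026). In time-homogeneous finite-horizon MDPs, the bounds of Yin and Wang (2021) and Ren et al. (2021) have the optimal leading term and a higher-order term polynomial in $S$.

**Task-agnostic and reward-free problems.** These were introduced for online RL by Zhang et al. (2020) and Jin et al. (2020). Sharp online results for finite lists include Li et al. (2023), Ridel and Cohen (2026), and Chen and Zhang (2026).

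The closest works on an intermediate class concern the convex hull of $K$ rewards. Wu et al. (2021) state online bounds that scale with $\min\{K,S\}$. Wang (2026) studies near-minimax rates for the hull in discounted MDPs with a simulator. We claim no priority for that example. Our subject is matching bounds for every class.

**Tools.** We use chaining (Dudley, 1967), the total-variance argument of Azar et al. (2013), and the leave-one-out viewpoint of Agarwal et al. (2020). Our auxiliary value iteration combines the reference-plus-increment split of Sidford et al. (2018), the multiplicative-weights surrogate of Hardt and Rothblum (2010), and description-length counting (Dwork et al., 2015). In supervised learning, the failure of empirical risk minimization on large classes is classical (Birgé and Massart, 1993). There the threshold is $p=2$.

### 1.2 Our contribution

**A complexity measure for learning many tasks.** Theorems 3.1 and 4.1 give lower and upper bounds that match up to logarithms, for every class and every $\bar n\ge1$.

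**The exact rate of plug-in planning.** Theorem 5.1 gives matching bounds for the unmodified planner, again for every class. Its gap to the minimax rate is invisible in the two settings studied before.

**Compressed value functions.** We approximate the empirical optimal value at every accuracy $H2^{-j}$ by a function that carries only $\tilde O(2^j)$ nats about each transition row. This lets us chain over rewards and over the data dependence together. As a by-product, our minimax bound has no higher-order term.

## 2 Problem setup

**Episodic stationary reinforcement learning.** The MDP has $S\ge3$ states, $A\ge2$ actions, horizon $H\ge2$, initial law $d_1$, and a time-invariant kernel $P$ with rows $P_{s,a}$. A reward is a time-invariant map $r:\mathcal S\times\mathcal A\to[0,1]$. We write $V^\pi_r$ and $V^\star_r$ for the $H$-step value vector of a policy $\pi$ and the optimal one.

The letters $c,C$ denote universal positive constants. We set $\iota=\log(2HSAn/\delta)$, and $\tilde O,\tilde\Theta$ hide powers of $\iota$.

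**Offline setting.** We observe $n$ independent episodes $(s_1,a_1,\dots,a_H,s_{H+1})$ of an unknown behavior policy $\mu$.

**Assumption 2.1 (Coverage).** For a known $d_m>0$ and every pair $(s,a)$,
$$d^\mu(s,a):=\frac1H\sum_{h=1}^H\mathbb P_\mu(s_h=s,a_h=a)\ge d_m .$$

We call $\bar n=nd_m$ the effective sample size and assume $\bar n\ge1$.

### 2.1 Learning a reward class

Let $\mathcal F$ be any nonempty set of functions from a set $\mathcal X$ to $[0,1]$. A known labeling $\phi:\mathcal S\times\mathcal A\to\mathcal X$ turns it into the rewards $\mathcal R=\{f\circ\phi:f\in\mathcal F\}$.

To allow rewards shared by all tasks, we assume that for each $b\in[0,1]$ there is a point of $\mathcal X$ at which every $f$ equals $b$. Adding such points raises $\mathfrak R_k$ below by at most $1/\sqrt k$.

**Definition 2.2 (Risk).** An algorithm sees the data, $\mathcal F$ and $\phi$, and returns a policy $\hat\pi_r$ for each $r\in\mathcal R$. Its *error* is
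$$\sup_{r\in\mathcal R}\|V^\star_r-V^{\hat\pi_r}_r\|_\infty .$$
Its *risk* is the supremum of its expected error over all $(P,d_1,\mu,\phi)$ satisfying Assumption 2.1.

**Definition 2.3 (Complexity measures).** With independent uniform signs $\sigma_i$, let
$$\mathfrak R_k=\sup_{x_1,\dots,x_k}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\sigma_if(x_i)\Big|,\qquad \mathsf D_k=\max_{1\le l\le k}l\,\mathfrak R_l^2 .$$
Let $\mathrm{fat}(\gamma)$ be the largest $d$ for which there are points $x_i$ and thresholds $\theta_i$, $i\le d$, such that every sign vector $\sigma$ has an $f\in\mathcal F$ with $\sigma_i(f(x_i)-\theta_i)\ge\gamma$ for all $i$. Put
$$\mathsf L_k=\sup_{\gamma>0}\gamma\min\{\mathrm{fat}(\gamma),k\}.$$

We have $1\le\mathsf D_k\le k$. For integer $k$, also $k\mathfrak R_k^2\le\mathsf D_k\le4k\mathfrak R_k^2$ (Lemma D.4).

Finally, $\mathcal N(\mathcal G,\gamma)$ is the least number of closed sup-norm balls of radius $\gamma$, with $[0,1]$-valued centers, that cover $\mathcal G$.

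## 3 Statistical hardness for every reward class

**Theorem 3.1 (Minimax lower bound).** Let $d_m\le1/(2SA)$. For every class $\mathcal F$, every algorithm has risk at least
$$cH\sqrt{\mathsf D_{\bar n\wedge S}/\bar n}.$$

*Proof sketch.* One action leads to $k$ labeled states, with probabilities perturbed by hidden signs. The data reveal only a small fraction of these signs. Choose the task most correlated with the unrevealed ones. This choice is independent of the revealed signs, so they say little about the best action. The full proof is in Appendix B.

## 4 Optimal learning via the rounded plug-in method

### 4.1 The rounded plug-in planner

Put $N=\lfloor H\bar n/2\rfloor$ and $J=\lceil\log_2N\rceil$. Let $\widehat P_{s,a}$ be the empirical law of the first $N$ transitions observed from $(s,a)$. If there are fewer, use all of them, and if there are none, use the uniform law. The truncation removes the dependence between rows that random visit counts create.

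The **plain plug-in planner** returns any policy that is greedy, at every state and step, for the optimal values of $(\widehat P,r)$.

The **rounded plug-in planner** first simplifies the reward. Let $k_j=\log\mathcal N(\mathcal R,2^{-j})$.

1. Let $j^\star$ be the largest $j\in\{0,\dots,J\}$ with $\min\{k_j,S\}\le\bar n$. It exists because $k_0=0$.
2. Form $\mathcal R_0\subseteq\mathcal R$ by keeping one reward from each ball of a minimal $2^{-j^\star}$-cover.
3. Given $r$, run the plain planner on the nearest member of $\mathcal R_0$.

When $S>\bar n$, the planner therefore uses at most $e^{\bar n}$ different rewards.

### 4.2 Main results

**Theorem 4.1 (Optimal learning of a reward class).** For every class $\mathcal F$, with probability at least $1-\delta$, the rounded planner has error at most
$$CH\iota^4\sqrt{\mathsf D_{\bar n\wedge S}/\bar n}.$$

Taking $\delta=1/n$ and using Theorem 3.1 gives the characterization.

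**Corollary 4.2.** If $d_m\le1/(2SA)$, the minimax risk is $\tilde\Theta(H\sqrt{\mathsf D_{\bar n\wedge S}/\bar n})$. If also $S\ge\bar n$, it is $\tilde\Theta(H\,\mathfrak R_{\lfloor\bar n\rfloor})$.

Theorem 4.1 follows from a bound on the plain planner over a fixed set of rewards.

**Proposition 4.3.** Suppose the rows of $\widehat P$ are independent and each is the empirical law of $N$ independent draws. Fix a set $\mathcal G$ of rewards and put $\kappa_j=1+\min\{\log\mathcal N(\mathcal G,2^{-j}),S,N\}$. With probability at least $1-\delta/2$, for all $r\in\mathcal G$ the plain planner satisfies
$$\|V_r^\star-V_r^{\hat\pi_r}\|_\infty\le CH\iota^3\Lambda,\qquad \Lambda=\max_{0\le j\le J}2^{-j}\Big(\sqrt{\frac{H\kappa_j}{N}}+\frac{H\kappa_j}{N}\Big).$$

The linear term dominates at scales with $\kappa_j>N/H$. Rounding removes those scales.

### 4.3 Compressed value functions

Let $\widehat U_t$ be the empirical optimal value with $t$ steps to go. The obstacle is that $\widehat U_t$ depends on the row $\widehat P_{s,a}$ that multiplies it. The singleton absorbing MDP of Yin and Wang (2021) replaces $\widehat U_t$ by one function independent of that row. The remainder is then bounded in $\ell_1$, which brings in $S$.

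We use a sequence of approximations $W^0,\dots,W^J$. The $j$-th is within $O(H2^{-j})$ of $\widehat U$. Given the other rows, it ranges over a set of log-size $\tilde O(k_j+2^j)$. It is also a Bellman supersolution, which forces $W^j-\widehat U$ to have total variance of order $(H2^{-j})^2$ along a greedy trajectory, up to a term that can be absorbed.

To build $W^j$, we run a value iteration that reads each row only $O(2^j)$ times. Between readings, values change slowly because the reward is time-invariant. A surrogate distribution, initialized at the true row, predicts the changes and is corrected when it errs. Each correction gains more log-likelihood than it costs to describe, so corrections are rare. This construction is used only in the analysis (Appendix A).

## 5 The limits of plain plug-in planning

**Theorem 5.1 (Rate of the plain planner).** Let $\mathcal F$ be any class, and put
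$$\Psi=H\min\Big\{1,\ \sqrt{\frac{\mathsf D_{\bar n\wedge S}}{\bar n}}+\frac{\mathsf L_{H\bar n\wedge S}}{\bar n}\Big\}.$$

(i) With probability at least $1-\delta$, the plain planner has error at most $C\iota^5\Psi$.

(ii) If $S\ge CH^2\bar n$ and $d_m\le1/(SAH)$, its risk is at least $c\Psi/\log^4(2HSAn)$. This holds under any tie-breaking rule, and also when $\widehat P$ uses all observed transitions.

The mechanism in (ii) is as follows. Some task in the class is slightly more rewarding at the successors that happen to appear in the data. The planner pays a small fee to reach one of them. In the true MDP it misses, returns, and pays again. A single imagined gain thus causes order $H$ real losses.

If $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, then $\mathsf L_k$ is bounded for $p\le1$ and has order $k^{1-1/p}$ for $p>1$. Standard values of $\mathfrak R_k$ and $\mathrm{fat}$ give the following effective sample sizes $nd_m$ for error $\epsilon$, up to logarithms. The last three rows take $S$ and $d_m$ as in (ii).

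| Reward class | Minimax | Plain plug-in |
|---|---|---|
| Hardest list of $K$ rewards | $\min\{\log K,S\}H^2/\epsilon^2$ | same |
| All rewards | $SH^2/\epsilon^2$ | same |
| Lipschitz on $[0,1]$ | $H^2/\epsilon^2$ | same |
| Unit-norm linear, in Hilbert space | $H^2/\epsilon^2$ | $H^3/\epsilon^2$ |
| Lipschitz on $[0,1]^p$, fixed $p\ge2$ | $(H/\epsilon)^p$ | $H^{p-1}(H/\epsilon)^p$ |

Taking convex hulls does not change $\mathfrak R_k$. Hence, up to logarithms, solving all mixtures of the tasks in any class costs no more than solving the tasks themselves.

## 6 Conclusion and future works

Rademacher complexity determines the cost of solving a reward class offline. Plain plug-in planning pays an extra term, which rounding removes. Our bounds are tight up to logarithms and are worst-case over labelings.

**Adapting to the class.** The rounded planner needs to know $\mathcal F$, and a minimal cover may be expensive to compute. We do not know whether one planner can be optimal for all classes without this knowledge.

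**Beyond the present model.** The upper bounds use time-invariant rewards, uniform coverage, and the first $N$ transitions of each pair. We have not removed these restrictions.

# Appendix

## A Proof of the upper bounds

Sections A.1 and A.2 use the sampling model of Proposition 4.3. There we may assume $N\ge16000H\log(4H)$, since otherwise the claimed bound exceeds $H$.

For a reward $r$, put $\widehat U_t=0$ for $t\le0$, and for $t\ge1$ put
$$\widehat U_t(s)=\max_a\{r(s,a)+\widehat P_{s,a}\widehat U_{t-1}\}.$$
The Bellman operator is monotone and commutes with adding constants. Hence $0\le\widehat U_t-\widehat U_{t-1}\le1$.

### A.1 Compressed value functions

**Lemma A.1.** For each reward $r$ and each $0\le j\le J$, there are random functions $W_0=0,W_1,\dots,W_H$ with the following properties.

(a) For all $t\ge1$ and all $(s,a)$,
$$W_t(s)\ge r(s,a)+\widehat P_{s,a}W_{t-1},\qquad W_t\le\widehat U_t+4H2^{-j}.$$

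(b) Fix a finite set $\mathcal C$ of rewards and a pair $(s,a)$. There is a set $\mathcal W$, determined by the samples of the other pairs, with
$$\log|\mathcal W|\le C(\log|\mathcal C|+2^j\iota).$$
With probability at least $1-e^{-3\iota}$, it contains the sequence $W$ of every $r\in\mathcal C$.

*Proof.* **Fine scales.** Suppose $2^j>H$. Run value iteration with each number $\widehat P_{s,a}W_{t-1}$ rounded up to a multiple of $2^{-j}$. This gives (a). Given the other rows, $W$ is determined by $r$ and the $H$ rounded numbers of row $(s,a)$. Each takes at most $(H+1)2^j+1$ values, and $2^j\le2N$. This gives (b).

**Construction for $2^j\le H$.** Put
$$\ell=\lfloor H2^{-j}\rfloor,\qquad \eta=\frac1{2000\ell},\qquad \beta=\frac{2\log(4H)}N,$$
so that $8000H\beta\le1$. Let $W_t=0$ for $t\le0$. Each row keeps a distribution $q$, initialized once at $P_{s,a}$. For $t=1,\dots,H$, let $b=\ell\lfloor(t-1)/\ell\rfloor$ and
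$$\overline W_b=\frac1\ell\sum_{i=0}^{\ell-1}W_{b-i},\qquad F_t=W_{t-1}-\overline W_b .$$
Each row then does the following.

1. If $t=b+1$, it records $z_b$, the number $\widehat P_{s,a}\overline W_b$ rounded up to a multiple of $1/H$.
2. With $u=\eta(F_t-qF_t)$, it tests $\widehat P_{s,a}g\le\log(qe^g)+\beta$ for $g=u$ and then for $g=-u-4u^2$. At the first failure, it records $t$ and which test failed, replaces $q(\cdot)$ by $q(\cdot)e^{g(\cdot)}/qe^g$, and repeats this step.
3. Once both tests pass, it sets
$$Q_t(s,a)=r(s,a)+z_b+qF_t+(qu^2+\beta)/\eta .$$

Finally, $W_t(s)=\max_aQ_t(s,a)$.

Each update raises $\widehat P_{s,a}\log(q/P_{s,a})$ by more than $\beta$. This quantity is at most $\mathrm{KL}(\widehat P_{s,a}\|P_{s,a})<\infty$, so step 2 terminates.

**Proof of (a).** We show by induction that $0\le W_t-\widehat U_t\le4\ell$. Suppose this holds for all $t<T$. Then
$$-4\ell\le W_t-W_{t-i}\le6\ell\qquad(t<T,\ 0\le i<2\ell).\tag{1}$$
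For $t\le T$, the function $F_t$ averages $W_{t-1}-W_{t-1-i}$ over $\ell$ distinct lags $i<2\ell$. Thus $|u|\le10\ell\eta\le1/16$. Since $\widehat P_{s,a}F_t=qF_t+\widehat P_{s,a}u/\eta$, Lemma D.2 gives $Q_t=r+\widehat PW_{t-1}+e_t$, where
$$0\le e_t(s,a)\le\frac1H+6\eta\operatorname{Var}_{\widehat P_{s,a}}(F_t)+\frac{4\beta}\eta .\tag{2}$$
This proves the first inequality of (a) up to time $T$, and hence $W_T\ge\widehat U_T$.

Run the policy greedy for $Q$ under $\widehat P$, from any state $x_T$. Write $(x_t,a_t)$ for the state and action with $t$ steps to go, and put $X=\mathbb E\sum_{t=1}^Te_t(x_t,a_t)$. Unrolling gives $W_T(x_T)\le\widehat U_T(x_T)+X$.

Fix $i<2\ell$. Let $Y_t=(W_t-W_{t-i})(x_t)$ for $t<T$, and let $Y_T=\mathbb EY_{T-1}$. Subtracting the supersolution inequality for $W_{t-i}$ from the equation for $W_t$ gives
$$\mathbb E[Y_{t-1}\mid x_t]\ge Y_t-e_t(x_t,a_t)-\mathbf 1\{t\le i\}.$$
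The indicator accounts for the reward when $W_{t-i}=0$ by convention. By (1) and Lemma D.1,
$$\mathbb E\sum_{t=1}^T\operatorname{Var}_{\widehat P_{x_t,a_t}}(W_{t-1}-W_{t-1-i})\le100\ell^2+20\ell(X+2\ell).$$
By convexity, $\operatorname{Var}(F_t)\le\ell^{-1}\sum_{i<2\ell}\operatorname{Var}(W_{t-1}-W_{t-1-i})$. Summing (2) therefore yields
$$X\le1+12\eta(140\ell^2+20\ell X)+4H\beta/\eta\le2.84\ell+0.12X .$$
So $X\le4\ell$, which completes the induction.

**Proof of (b).** Fix $r$ and condition on the samples of all other pairs. Call the list of records of row $(s,a)$ its *transcript*. By induction on $t$, two samples of this row with the same transcript produce the same $W$ and the same final $q$.

There are at most $2^{j+1}$ numbers $z_b$, each a multiple of $1/H$ in $[0,5H]$. So they have at most $Z$ joint values, where $\log Z\le C2^j\iota$. At most $Z(2H)^M$ transcripts contain exactly $M$ updates.

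Fix a possible transcript $\tau$ with $M$ updates and final distribution $q_\tau$. Independence of the $N$ draws gives
$$\mathbb E\exp\big(N\widehat P_{s,a}\log(q_\tau/P_{s,a})\big)=1 .$$
Whenever $\tau$ occurs, the exponent is at least $NM\beta$. Hence $\tau$ has probability at most $(4H)^{-2M}$. The probability of $M_0$ or more updates is therefore at most
$$Z\sum_{M\ge M_0}(8H)^{-M}\le2Z(8H)^{-M_0}.$$
Choose $M_0=\lceil\log(2Z|\mathcal C|e^{3\iota})/\log(8H)\rceil$. Let $\mathcal W$ contain the outputs of all possible transcripts with fewer than $M_0$ updates, for all $r\in\mathcal C$. Then $|\mathcal W|\le|\mathcal C|Z(2H)^{M_0}$, and a union bound over $\mathcal C$ proves (b). ∎

### A.2 Proof of Proposition 4.3

**The chain.** Fix a minimal $2^{-j}$-cover of $\mathcal G$ for each $j$. Given $r\in\mathcal G$, let $r_j$ be a center within $2^{-j}$ of $r$. Let $W^j_t$ be the function of Lemma A.1 for $(r_j,j)$, plus the constant $t2^{-j}$. Also put $W_t^{-1}=t$. For every $j\ge-1$,
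$$W^j_t(s)\ge r(s,a)+\widehat P_{s,a}W^j_{t-1},\qquad E^j_t:=W^j_t-\widehat U_t\in[0,6H2^{-j}].\tag{3}$$
For $0\le j\le J$, put $D^j=W^j-W^{j-1}$ and $\rho_j=12H2^{-j}$. Then $\|D^j_t\|_\infty\le\rho_j$.

**Concentration.** With probability at least $1-\delta/2$, for all $r,j,t,s,a$,
$$|(\widehat P_{s,a}-P_{s,a})D^j_t|\le\sqrt{\frac{I_j\operatorname{Var}_{P_{s,a}}(D^j_t)}N}+\frac{\rho_jI_j}N,\qquad I_j=C\iota(\kappa_j+2^j).\tag{4}$$
There is one argument for each term in the minimum defining $\kappa_j$.

- *The entropy term.* Condition on the other rows. By Lemma A.1(b) at levels $j-1$ and $j$, $D^j_t$ lies in a fixed set of log-size at most $C(\log\mathcal N(\mathcal G,2^{-j})+2^j\iota)$, outside the failure events of that lemma. Apply Bernstein's inequality to each member and take a union bound.
- *The term $S$.* Bernstein's inequality gives $|\widehat P_{s,a}(s')-P_{s,a}(s')|\le C(\sqrt{P_{s,a}(s')\iota/N}+\iota/N)$ for all $s,a,s'$. Multiply by $|D^j_t(s')-P_{s,a}D^j_t|$, sum over $s'$, and use Cauchy–Schwarz.
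- *The term $N$.* The left side of (4) never exceeds $2\rho_j$.

The rest of the proof is deterministic on the event (4).

**Self-bounding.** Define
$$b_t(s,a)=\sum_{j=0}^J|(\widehat P_{s,a}-P_{s,a})D^j_{t-1}|+\frac{6H}N,$$
$$g_t(s,a)=\widehat U_t(s)-r(s,a)-\widehat P_{s,a}\widehat U_{t-1}\ge0 .$$
We have $E^j=E^J-\sum_{i>j}D^i$ and $E^J\in[0,6H/N]$. Hence $|(\widehat P-P)E^j_{t-1}|\le b_t$ for all $j\ge-1$. Taking $j=-1$ gives $|(\widehat P-P)\widehat U_{t-1}|\le b_t$. Together with (3), we also obtain
$$P_{s,a}E^j_{t-1}\le E^j_t(s)+g_t(s,a)+b_t(s,a).$$

Run any policy $\pi$ from any state $s$ under the true kernel $P$. Let $B$ and $G$ be the expected sums of $b_t$ and $g_t$ along the trajectory. Applying Lemma D.1 to $E^j$ and $E^{j-1}$ gives
$$\mathbb E\sum_t\operatorname{Var}_P(D^j_{t-1})\le4\rho_j^2+8\rho_j(B+G).$$
Put $y_j=HI_j/N$. Summing (4) and using Cauchy–Schwarz,
$$B\le\sum_j\big(2\rho_j\sqrt{y_j}+\rho_jy_j\big)+\sqrt{B+G}\,\sum_j\sqrt{8\rho_jy_j}+\frac{6H^2}N .$$
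The middle term is at most $(B+G)/2+4(\sum_j\sqrt{\rho_jy_j})^2$. Therefore $B\le G+\mathcal E$, where
$$\mathcal E=4\sum_j\rho_j\sqrt{y_j}+10\Big(\sum_j\sqrt{\rho_jy_j}\Big)^2+\frac{12H^2}N .$$

**Conclusion.** Telescoping gives
$$\widehat U_H(s)-V_r^\pi(s)=G+\mathbb E\sum_t(\widehat P-P)\widehat U_{t-1}\in[G-B,\,G+B].$$
For an optimal policy, this shows $V_r^\star\le\widehat U_H+\mathcal E$. For $\hat\pi_r$ we have $G=0$, so $V_r^{\hat\pi_r}\ge\widehat U_H-\mathcal E$. The suboptimality is thus at most $2\mathcal E$.

Since $\Lambda\ge\sqrt{H/N}+H/N$, we have $\rho_j\sqrt{y_j}\le CH\sqrt\iota\,\Lambda$ and $\rho_jy_j\le CH\iota\Lambda$. As $J+1\le C\iota$, it follows that $\mathcal E\le CH\iota^3\Lambda$. ∎

### A.3 Proof of Theorems 4.1 and 5.1(i)

Both claims are trivial if $\bar n<8\iota$, so assume otherwise. Note that $H\bar n/4\le N\le H\bar n/2$.

**From episodes to independent samples.** Draw in advance an independent sequence from $P_{s,a}$ for each pair, and let the $i$-th visit to the pair use its $i$-th entry. This does not change the law of the data.

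The visit count of a pair, divided by $H$, is a sum of $n$ independent $[0,1]$-valued variables with total mean at least $\bar n$. By Chernoff's bound, all counts reach $N$ with probability at least $1-SAe^{-\bar n/8}\ge1-\delta/2$. On this event, $\widehat P$ equals the empirical kernel of the first $N$ entries, to which Proposition 4.3 applies.

**From entropy to complexity.** Write $\mathsf D=\mathsf D_{\bar n\wedge S}$ and $\mathsf L=\mathsf L_{H\bar n\wedge S}$. Lemmas D.3 and D.4(i) give, for $j\le J$,
$$4^{-j}\big(1+\min\{k_j,S,\bar n\}\big)\le C\iota^2\mathsf D,\tag{5}$$
$$2^{-j}\big(1+\min\{k_j,S,N\}\big)\le C\iota^2(1+\mathsf L).\tag{6}$$

**The rounded planner.** Take $\mathcal G=\mathcal R_0$. Its entropy at scale $2^{-j}$ is at most $\min\{k_j,k_{j^\star}\}$, so $\kappa_j\le1+\min\{k_j,S,\bar n\}$. Hence $H\kappa_j/N\le8$, and (5) gives $\Lambda\le C\iota\sqrt{\mathsf D/\bar n}$.

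Rounding changes the reward by at most $2^{1-j^\star}$, so it adds at most $4H2^{-j^\star}$ to the error. If $j^\star=J$, this is at most $4H/N$. Otherwise $\min\{k_{j^\star+1},S\}>\bar n$, and (5) at $j^\star+1$ gives $2^{-j^\star}\le C\iota\sqrt{\mathsf D/\bar n}$. This proves Theorem 4.1.

**The plain planner.** Take $\mathcal G=\mathcal R$. By (5), scales with $\kappa_j\le1+\bar n$ contribute at most $C\iota\sqrt{\mathsf D/\bar n}$ to $\Lambda$. At the other scales $H\kappa_j/N\ge1$, so by (6) they contribute at most $C\iota^2(1+\mathsf L)/\bar n$. The error never exceeds $H$, and Theorem 5.1(i) follows. ∎

## B Proof of the minimax lower bound (Theorem 3.1)

Fix an integer $1\le k\le\min\{\bar n,(S-1)/2\}$ and points $x_1,\dots,x_k$. Put $\Delta=\frac1{100}\sqrt{k/\bar n}$, and draw $\omega\in\{\pm1\}^k$ uniformly.

**The instance.** We use paired perturbations of a uniform row, as in Jin et al. (2020). There is one state $o$, and all others are absorbing. Among them are $y_i^+$ and $y_i^-$ for $i\le k$. The pairs at $y_i^+$ have label $x_i$, and all other pairs have reward zero.

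Every action at $o$ stays there with probability $1-1/H$. Given that it leaves, action 1 moves to $y_i^\pm$ with probability $(1\pm\Delta\omega_i)/2k$. The other actions move there with probability $1/2k$.

Let $d_1$ be uniform. Let $\mu$ be uniform, except that at $o$ it plays action 1 with probability $2Sd_m\le1/A$ and splits the rest equally. The average occupancy of $o$ is $(1-(1-1/H)^H)/S\ge1/(2S)$, so Assumption 2.1 holds. An episode leaves $o$ through action 1 with probability at most $2d_m$. Only these *informative* episodes depend on $\omega$.

**The loss.** For a task $f$, put $z=\frac{\Delta}{2k}\sum_i\omega_if(x_i)$. Playing action 1 at step $h$, whenever the process is still at $o$, adds $w_hz$ to the value, where $w_h=(1-1/H)^{h-1}(H-h)/H$. These weights sum to $w=H(1-1/H)^H\ge H/4$.

So every policy has suboptimality $w(z_+-\bar\pi z)$ at $o$, where $\bar\pi\in[0,1]$ depends only on the policy. Its losses at $z=a+b$ and at $z=a-b$ sum to at least
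$$w(|b|-|a|).\tag{7}$$

**Revealed coordinates.** Given the data, the $\omega_i$ are independent. Let $m_i$ be their posterior means. The number of informative episodes ending in $\{y_i^\pm\}$ is independent of $\omega$ and has mean at most $2\bar n/k$.

Given that this number is $l$, $\mathbb E|m_i|$ is the total variation distance between $l$ coin flips with means $(1+\Delta)/2$ and $(1-\Delta)/2$. By Pinsker's inequality, this is at most $\Delta\sqrt{2l}$. Hence $\alpha:=\mathbb E|m_i|\le1/50$, and $\alpha$ is the same for all $i$.

Generate $\omega$ from the posterior as follows. Independently for each $i$, with probability $|m_i|$ put $i$ in a set $R$ and take $\omega_i=\operatorname{sign}(m_i)$. Otherwise take $\omega_i$ uniform.

Flipping $\omega_i$ while exchanging $y_i^+$ and $y_i^-$ in the informative episodes preserves the joint law and $R$. So $\omega$ is independent of $R$. Also, given the data and $R$, the law of $\omega$ is unchanged by negating all coordinates outside $R$.

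**The hard task.** Let $f^\ast$ maximize $|\sum_{i\notin R}\omega_if(x_i)|$, up to an arbitrarily small error. Choose it as a function of $R$ and $(\omega_i)_{i\notin R}$ that is invariant under this negation. By (7), the expected loss on $f^\ast$ is at least
$$\frac{w\Delta}{4k}\Big(\mathbb E\sup_f\Big|\sum_{i\notin R}\omega_if(x_i)\Big|-\mathbb E\Big|\sum_{i\in R}\omega_if^\ast(x_i)\Big|\Big).$$
Jensen's inequality over $R$ bounds the first expectation below by $(1-\alpha)\mathbb E\sup_f|\sum_i\omega_if(x_i)|$. Given $R$, the signs inside $R$ are independent of $f^\ast$, so the second is at most $\sqrt{\mathbb E|R|}=\sqrt{\alpha k}$.

Take the supremum over the points. Lemma D.4(iii) gives $\mathfrak R_k\ge1/(2\sqrt k)$, so the risk is at least
$$\frac{H\Delta}{16}\big(1-\alpha-2\sqrt\alpha\big)\mathfrak R_k\ge cH\sqrt{k\mathfrak R_k^2/\bar n}.$$
The largest admissible $k$ is at least $(\bar n\wedge S)/4$. Maximizing over $k$ and applying Lemma D.4(ii) finishes the proof. ∎

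## C Proof of the plug-in lower bound (Theorem 5.1(ii))

Here $\iota=\log(2HSAn)$, $\mathsf D=\mathsf D_{\bar n}$ and $\mathsf L=\mathsf L_{H\bar n}$.

**Step 1: Easy cases.** Choose $\gamma_0$ and an integer $k\le\min\{\mathrm{fat}(\gamma_0),H\bar n\}$ with $\gamma_0k\ge\mathsf L/4$. Let $C_0$ be a large constant. Theorem 3.1 already proves the claim in three cases:

- $\bar n\le C_0\iota$;
- $\gamma_0\le1/(H\bar n)$, because then $\mathsf L\le4$;
- $k\le C_0\iota^4\bar n$, because then Lemma D.4(i) gives $\gamma_0k/\bar n\le C_0\iota^4\gamma_0(k\wedge\bar n)/\bar n\le C_0\iota^4\sqrt{2\mathsf D/\bar n}$.

Assume that none of these holds.

**Step 2: Shattering with bounded margins.** Restrict $\mathcal F$ to $k$ points shattered at scale $\gamma_0$, and let $\mathcal N_j$ be its covering number at radius $2^{-j}$. Then $\mathcal N_0=1$. Also $\mathcal N_{j_0}\ge2^k$ for the least $j_0$ with $2^{-j_0}<\gamma_0$, and $j_0\le C\iota$. So some $1\le j\le j_0$ has $\log(\mathcal N_j/\mathcal N_{j-1})\ge ck/\iota$.

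One ball of radius $2^{1-j}$ therefore contains a subclass whose entropy at radius $2^{-j}$ is at least $ck/\iota$. Put $\gamma=2^{-j}/4\ge\gamma_0/8$. By Lemma D.3, this subclass shatters $d\ge ck/\iota^3$ points at scale $\gamma$. Its diameter is at most $16\gamma$. So every sign vector $\sigma$ has an $f\in\mathcal F$ with
$$\gamma\le\sigma_i(f(x_i)-\theta_i)\le16\gamma\qquad(i\le d).\tag{8}$$

**Step 3: The instance.** Take $2^{11}H$ words of length $\ell=O(\log H)$ over 256 letters, any two of which agree in at most $\ell/64$ places. Random words have this property with positive probability, by Chernoff's bound.

Form $T=\lfloor d/256\ell\rfloor$ disjoint groups of $256\ell$ points. Within each group, index the points by place and letter, so that each word names $\ell$ points. We have $T\le N$ and $T\ge ck/\iota^4\ge1280\bar n$. Put
$$q=\frac T{160N}\ge\frac{16}H,\qquad \zeta=\min\Big\{\frac{q\gamma H}{64},\frac12\Big\}\ge\frac\gamma8 .$$
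All rewards are $1/2$ unless stated otherwise.

- At a hub $o$, action 1 (*gamble*) has reward $1/2-\zeta$. It selects each group with probability $1/N$, and moves to a state (group, word) with a uniform word. With the remaining probability it moves to a relay state, which returns to $o$. The other actions at $o$ (*quit*) lead to an absorbing state.
- At a state (group, word), action 1 (*exit*) moves to the cycle of a uniform one of the $\ell$ points that the word names. The other actions return to $o$.
- The cycle of $x_i$ alternates forever between two states. The first has label $x_i$, and the second has reward $1-\theta_i$.

This uses at most $CH^2\bar n$ states. Make the remaining states absorbing.

Let $d_1$ be uniform, and let $\mu$ be uniform outside $o$. Gambling with probability $1/A$ would give $d^\mu(o,1)\ge1/(SAH)\ge d_m$. By continuity, some probability at most $1/A$ gives $d^\mu(o,1)=d_m$. Use it, and split the rest equally. Assumption 2.1 then holds.

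**Step 4: The data and the task.** Use the sequences drawn in advance in Section A.3. With probability at least $1/3$, all of the following hold.

- Every pair is visited at least $N$ times, and every empirical exit row has entries at most $2/\ell$. By Chernoff's bound and a union bound over pairs, entries and sample sizes, this fails with probability at most $0.02$, since $\bar n>C_0\iota$ and $N/\ell\ge c\bar n$.
- The gamble is observed at most $40N$ times. Its mean count is $H\bar n\le4N$, so this fails with probability at most $0.1$.
- The first $N$ gambles reach at least $T/4$ groups. The expected number missed is at most $T/e$, so this fails with probability at most $4/(3e)$.

*Mark* one word observed among these $N$ gambles in each group reached. The marked states have empirical probability at least $q$ under the gamble, with or without truncation. Choose $f$ by (8), with $\sigma_i=+1$ exactly at the points named by marked words.

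**Step 5: The loss.** Subtract $1/2$ from every reward. Start at $o$ if $H$ is even and at the relay state otherwise. Time then splits into rounds of two steps, and a round in the cycle of $x_i$ pays $f(x_i)-\theta_i$.

In the empirical MDP, exiting from a marked state pays at least $\gamma$ per remaining round. An unmarked state puts empirical mass at most $1/32$ on points with $\sigma_i=+1$. Its exit pays at most $16\gamma/32-31\gamma/32<0$ per round. The planner therefore never exits from an unmarked state while a round remains.

Suppose at least $H/4$ rounds remain at $o$. Consider gambling up to $\lceil1/q\rceil\le2/q\le H/8$ times, exiting at the first marked state and otherwise quitting. This finds a marked state with empirical probability at least $1/2$. Its empirical value is thus at least
$$\frac12\cdot\frac{\gamma H}8-\frac{2\zeta}q\ge\frac{\gamma H}{32}>0 .$$
Quitting has value zero, so the planner gambles.

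In the true MDP, an episode meets a marked state with probability at most $H/(2^{11}H)=2^{-11}$. If it does, the return is at most $8\gamma H\le64\zeta H$. If it does not, the planner gambles at least $H/5$ times and gains nothing. Its value is therefore at most
$$-(1-2^{-11})\frac{\zeta H}5+2^{-11}\cdot64\zeta H\le-\frac{\zeta H}6 .$$
Quitting has value zero, so the error is at least
$$\frac{\zeta H}6\ge cH\min\Big\{1,\frac{\gamma T}{\bar n}\Big\}\ge\frac{cH}{\iota^4}\min\Big\{1,\frac{\mathsf L}{\bar n}\Big\}.$$
Together with Theorem 3.1, this proves the claim. ∎

## D Assisting lemmas

**Lemma D.1 (Total variance).** Let $Y_0,\dots,Y_T$ be adapted to $(\mathcal H_i)$ and lie in an interval of length $b$. Let $e_i\ge0$ be adapted. Suppose $\mathbb E[Y_{i+1}\mid\mathcal H_i]\ge Y_i-e_i$ for all $i$, or $\mathbb E[Y_{i+1}\mid\mathcal H_i]\le Y_i+e_i$ for all $i$. Then
$$\mathbb E\sum_i\operatorname{Var}(Y_{i+1}\mid\mathcal H_i)\le b^2+2b\,\mathbb E\sum_ie_i .$$

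*Proof.* After a reflection and a shift, the first condition holds and $Y_i\in[0,b]$. With $z_i=\mathbb E[Y_{i+1}\mid\mathcal H_i]$, the conditional variance equals
$$\mathbb E[Y_{i+1}^2\mid\mathcal H_i]-Y_i^2+(Y_i-z_i)(Y_i+z_i).$$
The last product is at most $2be_i$. Sum and take expectations. ∎

**Lemma D.2 (Two tests suffice).** Let $p,q$ be distributions and $\beta>0$. Let $u$ satisfy $qu=0$ and $|u|\le1/16$. If $pg\le\log(qe^g)+\beta$ for both $g=u$ and $g=-u-4u^2$, then
$$0\le qu^2+\beta-pu\le6\operatorname{Var}_p(u)+4\beta .$$

*Proof.* Put $v=qu^2$, $w=pu$ and $\sigma^2=\operatorname{Var}_p(u)$. For $|g|\le1$, we have $\log(qe^g)\le qg+qg^2$. The first test gives $w\le v+\beta$, which is the lower bound.

In the second test $g^2\le2u^2$, so $-w-4\sigma^2-4w^2\le-2v+\beta$. Since $4w^2\le|w|/4$,
$$2v\le w+|w|/4+4\sigma^2+\beta .$$
If $w\ge0$, inserting $w\le v+\beta$ gives $v\le\frac{16}3\sigma^2+3\beta$. If $w<0$, rearranging gives $v+|w|\le\frac{16}3\sigma^2+\frac43\beta$. Both imply the upper bound. ∎

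**Lemma D.3 (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).** For a class $\mathcal G$ of $[0,1]$-valued functions on $k$ points and $0<\gamma\le1$,
$$\log\mathcal N(\mathcal G,\gamma)\le C\big(1+\mathrm{fat}_{\mathcal G}(\gamma/4)\big)\log^2(2k/\gamma).$$

**Lemma D.4.**

(i) For real $k\ge1$, $\gamma^2\min\{\mathrm{fat}(\gamma),k\}\le2\mathsf D_k$.

(ii) For integer $k\ge1$, $\mathsf D_{4k}\le4\mathsf D_k$.

(iii) For integer $k\ge1$, $1\le\mathsf D_k\le4k\mathfrak R_k^2$.

*Proof.* (i) If $l$ points are shattered at scale $\gamma$, then $\mathfrak R_l\ge\gamma$, because the thresholds average out. Take $l=\lfloor\min\{\mathrm{fat}(\gamma),k\}\rfloor$.

(ii) Split $l\le4k$ points into at most four groups of sizes $l_i\le k$. Then $l\mathfrak R_l\le\sum_i\sqrt{l_i\mathsf D_k}\le2\sqrt{l\mathsf D_k}$.

(iii) The point with constant value 1 gives $\mathfrak R_1=1$. For $l\le k$, repeat each of $l$ points $q=\lfloor k/l\rfloor$ times. A sum of $q$ signs is symmetric and, by Khintchine's inequality, has mean absolute value at least $\sqrt{q/2}$. Jensen's inequality then gives $k\mathfrak R_k\ge\sqrt{q/2}\,l\mathfrak R_l\ge\frac12\sqrt{kl}\,\mathfrak R_l$. ∎
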